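# Approximation algorithms for minimum power Steiner forest and activation problems of bounded slope

Claude

*Autonomous unpublished manuscript*

**Abstract**

In minimum power network design, a node pays for the most expensive chosen edge at it. Running a min-cost algorithm loses a factor of 2 on problems whose minimal solutions are forests. For Min-Power Steiner Forest this gives ratio 3.988, and to our knowledge no better ratio has been published. We give a deterministic algorithm with ratio $3/2+\ln 2+\epsilon$ for any fixed $\epsilon>0$, and thus obtain ratio 2.194.

In the more general activation model, the two ends of an edge may need different powers, whose quotient is at most the **slope** $\theta$. The reduction to min-cost then loses a factor of $\theta+1$. We show that the correct dependence is logarithmic. For fixed $\theta$ and $\epsilon$, Activation Steiner Forest admits ratio $1+\ln(1+\theta)+1/(1+\theta)+\epsilon$. For arbitrary $\theta$, any uncrossable family whose minimal uncovered sets can be computed efficiently can be covered with ratio $\ln\theta+O(\sqrt{1+\ln\theta})$. In both results the leading term $\ln\theta$ is optimal unless P = NP.

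*Keywords:* Approximation algorithms; Minimum power; Activation network design; Steiner forest; Uncrossable family

## 1. Introduction

A wireless station that transmits to a distant neighbor reaches its closer neighbors at no extra expense. One payment at a node thus serves many edges, and an algorithm that pays for edges separately misses this saving. We study how much of the saving can be recovered when the network must connect prescribed pairs of stations. We use the activation model [19, 17], which contains the minimum power model.

**Definition 1.1.** *Let $G=(V,E)$ be a loopless undirected multigraph in which every edge $e=uv$ has rational **thresholds** $c_e^u,c_e^v\ge0$. For $F\subseteq E$, the **power** $p_F(v)$ of $v$ is the largest $c_e^v$ over the edges $e\in F$ at $v$, or zero if there are none. Let $p(F)=\sum_v p_F(v)$. The instance has **slope** at most $\theta\geq 1$ if $c_e^u\le\theta c_e^v$ and $c_e^v\le\theta c_e^u$ for every edge $e=uv$. The case $\theta=1$ is the **min-power** case.*

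**Definition 1.2.** *A family $\mathcal F$ of nonempty proper subsets of $V$ is **uncrossable** if any $A,B\in\mathcal F$ satisfy $A\cap B,A\cup B\in\mathcal F$ or $A\setminus B,B\setminus A\in\mathcal F$. Its inclusion-minimal members are its **cores**. An edge **covers** a set if it has exactly one end in the set. For an edge set $I$ on $V$, let $\mathcal F^I$ be the family of members that $I$ does not cover.*

In the following problems we seek $F\subseteq E$ that minimizes $p(F)$. We assume that a solution exists, and write $\mathsf{opt}$ for the optimal value.

> **Activation Steiner Forest.** We are given pairs of distinct nodes, and $F$ must contain a path between the two nodes of each pair.

> **Activation Uncrossable Cover.** Here $F$ must cover every member of an uncrossable family $\mathcal F$. We assume that the cores of $\mathcal F^I$ can be computed in polynomial time for any edge set $I$ on $V$.

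The second problem includes the first. It also includes Edge-Cover, where the sets are single terminals, and Terminal Backup, where the sets contain exactly one terminal.

Minimal solutions to these problems are forests. By rooting each tree and charging every edge to its lower end, we get for any forest $F$

$$p(F)\le\sum_{e=uv\in F}(c_e^u+c_e^v)\le(\theta+1)\,p(F).\tag{1}$$

Hence a min-cost ratio $\rho$ gives an activation ratio $(\theta+1)\rho$. For uncrossable families $\rho=2$ [21]. For Steiner Forest, the ratio 2 of [1, 9] was first improved in [2], and then reduced to 1.994 [12]. Ratio $O(\log |V|)$ is achievable regardless of the slope [14, 16].

The loss in (1) has been reduced for several special problems. Calinescu, Kortsarz and Nutov [7] obtained ratio 1.41 for Min-Power Edge-Cover, later improved to 1.2785 [15], and ratio $3/2$ for Min-Power Terminal Backup. Ratios below 2 are known for min-power spanning trees [3] and Steiner trees [10]. Ratio $O(1+\log\theta)$ is known for edge-covers [15] and edge-multicovers [5]. Nutov, Huri and Kortsarz [18] proposed studying other activation problems in terms of the slope, but their connectivity bounds are linear in $\theta$. For our two problems, we know of no published bound in terms of $\theta$ alone that improves on (1).

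**Theorem 1.3.** *For any fixed $\theta\ge1$ and $\epsilon>0$, Activation Steiner Forest with slope at most $\theta$ admits a deterministic polynomial time algorithm with ratio*
$$1+\ln(1+\theta)+\frac1{1+\theta}+\epsilon .$$
*In particular, Min-Power Steiner Forest admits ratio $3/2+\ln2+\epsilon$, which is below $2.194$ for small $\epsilon$.*

The min-power problem contains the min-cost problem: replace an edge of cost $c$ by a path with costs $0,c/2,0$, as in [10]. Theorem 1.3 brings the min-power ratio to within 0.2 of the min-cost ratio of [12].

The next theorem has a weaker lower-order term. It applies to many more problems, and its running time is polynomial even when $\theta$ is part of the input.

**Theorem 1.4.** *Activation Uncrossable Cover with slope at most $\theta$ admits a deterministic polynomial time algorithm with ratio $\ln\theta+O(\sqrt{1+\ln\theta})$.*

**Corollary 1.5.** *Suppose that each pair of nodes requires a prescribed number, at most $k$, of edge-disjoint paths. If the slope is at most $\theta$, then this activation problem admits ratio $k\big(\ln\theta+O(\sqrt{1+\ln\theta})\big)$.*

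The known hardness of Set Cover shows that both theorems have the correct leading term.

**Proposition 1.6.** *For sufficiently large fixed $\theta$, Activation Steiner Forest with slope at most $\theta$ cannot be approximated within $\ln\theta-O(\ln\ln\theta)$, unless P = NP.*

We now describe the methods and their origins. Theorem 1.3 uses the relative greedy method of Zelikovsky [22], which was applied to activation edge-covers in [15]. The closest earlier work is that of Gupta and Traub [12], who measure the gain of a component by the moat growth that it saves. Our potential charges each component its largest terminal fee, and resembles the width potential of [11].

Two further ingredients are needed. The first is a moat growing process in which a node is paid for at unit rate, however many moats touch it. This confines the effect of the slope to a part of the potential that the greedy phase can remove. The second is a search for profitable components of unbounded size. The usual restriction to a constant number of terminals [6] does not preserve our potential, since a long path may be profitable only because it passes many terminals with small fees.

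Theorem 1.4 combines unit rate payments with a purchase rule modeled on the spider density of Klein and Ravi [14]. In both proofs we present the pruning step in local ratio form [4].

Section 2 proves Theorem 1.3 assuming two lemmas, which are proved in Sections 3 and 4. Section 5 proves Theorem 1.4 and Corollary 1.5. Section 6 proves the lower bound.

## 2. Algorithm for Activation Steiner Forest (Theorem 1.3)

We first pass to a hypergraph. For each demand pair create two **terminals**, called **mates**, located at the two nodes of the pair. Let $T$ be the set of terminals, and call the elements of $X=T\cup E$ **items**. The set $X_v$ of items at $v$ consists of the edges incident to $v$ and the terminals located at $v$. The **level** of an item at $v$ is $c_e^v$ for an edge $e$, and 0 for a terminal.

A **joint** at $v$ is a nonempty subset of $X_v$. Its weight $w$ is the largest level of its items. For a level $c$ at $v$, the **hub** $(v,c)$ is the joint consisting of all items of level at most $c$. We view a family of joints as a hypergraph on $X$.

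**Lemma 2.1.** *Given a family $J$ of joints, one can find in polynomial time $F\subseteq E$ with $p(F)\le w(J)$ that connects the locations of any two terminals connected by $J$.*

*Proof.* Let $F$ consist of the edges that belong to a joint of $J$ at each of their two ends. Then $p_F(v)$ is at most the largest weight of a joint of $J$ at $v$. If two joints of $J$ at different nodes share an item, then this item is an edge of $F$ between these nodes. □

For a tree $K$ in $G$ with at least one edge, let $T_K$ be the set of terminals located in $K$. The hubs $(v,p_K(v))$, $v\in V(K)$, connect $T_K$ and have total weight $p(K)$. They can be replaced by small joints, by the grouping used for restricted covers in [7].

**Lemma 2.2.** *For any integer $D\ge2$, the set $T_K$ is connected by joints of size at most $D$ and of total weight at most $\left(1+\frac{\theta+1}{D-1}\right)p(K)$.*

*Proof.* At each node $v$ of $K$, list the terminals and the edges of $K$ at $v$ as $x_0,x_1,\ldots$ by non-increasing level. Use the joints $\{x_{i(D-1)},\ldots,x_{(i+1)(D-1)}\}$ for $i=0,1,\ldots$, truncating the last one. Consecutive joints intersect. The first has weight $p_K(v)$. The weight of each other joint is at most the average level of the $D-1$ items preceding it. By (1), the sum of all the listed levels is at most $(\theta+1)p(K)$. □

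The next lemma, proved in Section 3, assigns a fee to every terminal. After any joints have been bought, the solution can be completed by paying only the largest fee in each component.

**Lemma 2.3.** *One can compute in polynomial time fees $f(t)\ge0$, $t\in T$, with the following properties.*

*(i) Let $J$ be a family of joints and let $S\subseteq T$. Suppose that every $t\in T\setminus S$ is connected by $J$ to some $u\in S$ with $f(u)\ge f(t)$. Then one can find in polynomial time a family $J'$ of joints with $w(J')\le f(S)$ such that $J\cup J'$ connects every terminal to its mate.*

*(ii) Let $K$ be a component of a feasible forest, with $T_K\ne\emptyset$. There is $a_K\in[0,p(K)]$ such that $f(t)\le a_K$ for all $t\in T_K$, and*
$$f(T_K)\le2a_K+(2+\theta)\big(p(K)-a_K\big).$$

We therefore look for connected sets whose weight is small compared with the fees that they save.

**Definition 2.4.** *Let $H$ be a hypergraph with weights $w\ge0$, and let $S$ be a set of its vertices with prices $y\ge0$. A **bundle** is a pair $(J,Z)$, where $J$ is a connected subhypergraph, possibly a single vertex, and $Z\subseteq S\cap V(J)$. Let $y_{\max}(Z)$ be the largest price in $Z$, or zero if $Z=\emptyset$. The bundle is **profitable** if $w(J)<y(Z)-y_{\max}(Z)$.*

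From now on $\epsilon\le1/8$ and $1/\epsilon$ is an integer. The following lemma is proved in Section 4.

**Lemma 2.5.** *Fix $\epsilon$ and $D\ge3$. There is a polynomial time algorithm that, given a hypergraph with hyperedges of size at most $D$, either finds a profitable bundle or correctly reports that every bundle satisfies*
$$w(J)\ge(1-4\epsilon)\,y(Z)-y_{\max}(Z).$$

Let $D=1+\lceil(\theta+1)/\epsilon\rceil$ and $R=\lceil(\theta+2)/\epsilon\rceil$. Let $H$ be the hypergraph of all joints of size at most $D$. It has polynomial size.

---

**Algorithm 1:** Relative-Greedy

1. Compute the fees of Lemma 2.3. Set $S\leftarrow T$ and $J\leftarrow\emptyset$.
2. For $i=1,\ldots,R$, repeat the following as long as Lemma 2.5, applied to $H$ and $S$ with prices $y=(i/R)f$, finds a profitable bundle $(Q,Z)$:
   - add the joints of $Q$ to $J$;
   - remove from $S$ all members of $Z$ except one of largest fee.
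3. Compute $J'$ as in Lemma 2.3(i), and apply Lemma 2.1 to $J\cup J'$.

---

A profitable bundle has $|Z|\ge2$, so fewer than $|T|$ bundles are bought. Each purchase preserves the hypothesis of Lemma 2.3(i). Hence the algorithm runs in polynomial time and returns a feasible solution.

Let $\Phi_i$ be the value of $f(S)$ after round $i$, and let $\Phi_0=f(T)$. The power of the output is at most

$$\sum_{i=1}^R\frac iR(\Phi_{i-1}-\Phi_i)+\Phi_R=\frac1R\sum_{i=0}^{R-1}\Phi_i.\tag{2}$$

Fix an inclusion-minimal optimal forest. If $\mathsf{opt}=0$, then all fees are zero by Lemma 2.3(ii), and the output is optimal. Otherwise, scale so that $\mathsf{opt}=1$. Summing over the components $K$ of the forest, put

$$a=\sum_Ka_K\in[0,1],\qquad B=1+(1+\theta)(1-a)\ge1 .$$

Lemma 2.3(ii) gives $\Phi_i\le\Phi_0\le a+B\le\theta+2$. In particular, $\Phi_0/R\le\epsilon$.

At the end of round $i$, apply the inequality of Lemma 2.5 to the joints of Lemma 2.2, with $Z=S\cap T_K$. This gives

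$$(1+\epsilon)p(K)\ge\frac iR\Big((1-4\epsilon)f(S\cap T_K)-a_K\Big).$$

Sum over $K$ and write $\kappa=(1+\epsilon)/(1-4\epsilon)$. Together with $\Phi_i\le a+B$, we obtain

$$\Phi_i\le\kappa\big(a+\min\{B,R/i\}\big)\qquad(i\ge1).$$

The function $\min\{B,1/z\}$ is non-increasing, so (2) is at most

$$\epsilon+\kappa\left(a+\int_0^1\min\{B,1/z\}\,dz\right)=\epsilon+\kappa\,(a+1+\ln B).$$

Finally, $\ln z\le z-1$ gives

$$\ln B\le\ln(1+\theta)+\frac B{1+\theta}-1=\ln(1+\theta)+\frac1{1+\theta}-a .$$

The terms in $a$ cancel, and Theorem 1.3 follows by rescaling $\epsilon$.

## 3. Proof of Lemma 2.3

### 3.1. The fees

The process below maintains two kinds of hyperedges on $X$: the hubs, and two-element hyperedges called **bridges**. Each has a **residual weight**. Initially there are no bridges, and the residual weight of a hub is its weight. The **clusters** are the components formed on $X$ by the hyperedges of residual weight zero. A cluster is **active** if it contains some terminal but not its mate.

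---

**Algorithm 2:** Moat-Growing

Start at time 0. While there is an active cluster, perform the following step.

1. For each hub and each two of its items, create a bridge on these items. Give it the current residual weight of the hub.
2. Advance time, decreasing residual weights at the following rates, until another one reaches zero.
   - A hub has rate 1 if it meets an active cluster and is not contained in it.
   - A bridge whose ends are in different clusters has rate equal to the number of active clusters among these two.
   - All other hyperedges have rate 0.

---

Since the instance is feasible, some hub has rate 1 in each step. Every step ends by merging clusters, so there are fewer than $|X|$ steps. Let step $i$ occupy the interval $[\tau_i,\tau_{i+1})$, where $\tau_0=0$. Write $C_\tau(t)$ for the cluster of $t$ at time $\tau$.

Let $d_t$ be the first time at which $t$ and its mate are in the same cluster. Order the terminals by non-increasing $d_t$, keeping mates consecutive. Say that $u$ is **senior** to $t$ if it comes earlier in this order. Let $\alpha_t$ be the minimum of $d_t$ and the first time at which the cluster of $t$ contains a terminal senior to $t$. We set

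$$f(t)=2\alpha_t .$$

Each $\alpha_t$ is one of the times $\tau_i$. The most senior terminal $t$ of a cluster that is active in step $i$ has $\alpha_t>\tau_i$, and hence $\alpha_t\ge\tau_{i+1}$.

### 3.2. Proof of part (i)

The **blocks** at time $\tau_i$ are obtained from the clusters at that time by merging along the joints of $J$. By backward induction, we construct a family $J_i$ of hubs and of bridges created before step $i$, such that:

- with the blocks at time $\tau_i$ contracted, $J_i$ connects all mates;
- the residual weight of $J_i$ at time $\tau_i$ is at most $2\sum_{u\in S}\max\{\alpha_u-\tau_i,0\}$.

At the final time, take the empty family.

Given $J_{i+1}$, add all hyperedges whose residual weight reaches zero at time $\tau_{i+1}$. The resulting family connects all mates when the blocks at time $\tau_i$ are contracted. Mark each such block that contains an active cluster, and let $N$ be the number of marked blocks. A marked block contains a terminal $t$ with $\alpha_t\ge\tau_{i+1}$. By the hypothesis on $J$, it contains such a terminal from $S$. Thus

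$$N\le|\{u\in S:\alpha_u\ge\tau_{i+1}\}|.\tag{3}$$

Form a multigraph on the blocks. Each bridge of the family gives an edge. Each hub gives a star on the blocks that it meets, centered at a marked block if it meets one. Take an inclusion-minimal edge set that connects all mates, and keep only the hyperedges that contribute an edge to it.

This edge set is a forest. Each of its leaves separates some terminal from its mate, and so is marked. Hence the degrees of the marked blocks sum to at most $2N$. Every kept hyperedge contributes at least its rate to this sum. So the residual weight of the kept family at time $\tau_i$ exceeds that at time $\tau_{i+1}$ by at most $2N(\tau_{i+1}-\tau_i)$. By (3), the required bound holds.

To obtain $J_i$, replace each kept bridge created in step $i$ by the hub from which it was created. The hub contains the bridge and has the same residual weight at time $\tau_i$.

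The family $J_0$ contains only hubs and has weight at most $f(S)$. Adding the hubs of weight zero gives $J'$.

### 3.3. Proof of part (ii)

Put $\lambda=1+\theta/2$. The slope enters through the next two lemmas.

**Lemma 3.1.** *If an item is in the cluster of a terminal at time $\tau$, then each of its levels is at most $\theta\tau$.*

*Proof.* Terminals have level zero, so let the item be an edge $e$. Let $\tau'\le\tau$ be the first time at which its cluster is not $\{e\}$. At that time some hyperedge containing $e$ has residual weight zero. This hyperedge is a hub at an end $u$ of $e$, or a bridge created from such a hub. The hub has weight at least $c_e^u$.

Before time $\tau'$ the cluster $\{e\}$ is inactive, so every hyperedge containing $e$ has rate at most 1. Hence $c_e^u\le\tau'$, and the other threshold of $e$ is at most $\theta\tau'$. □

**Lemma 3.2.** *If $u$ is senior to $t$ and $\lambda\tau<\alpha_t$, then no set $X_v$ meets both $C_\tau(t)$ and $C_\tau(u)$.*

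*Proof.* Clusters do not change during a step, so we may assume that a step begins at time $\tau$. Until time $\alpha_t$ the clusters of $t$ and $u$ are distinct. They are also active until then, since $d_u\ge d_t\ge\alpha_t$.

Suppose that both clusters meet $X_v$ at time $\tau$. By Lemma 3.1, a hub at $v$ of weight at most $\theta\tau$ meets both. So a bridge between them, of residual weight at most $\theta\tau$, is created at time $\tau$. It has rate 2, and thus merges the two clusters by time $\tau+\theta\tau/2<\alpha_t$. This is a contradiction. □

Let $K$ be a component of a feasible forest, with $T_K\neq\emptyset$. Its two most senior terminals are mates. Call them $s,\bar s$, and let $d=d_s$. Every $t\in T_K$ has $\alpha_t\le d$.

**Lemma 3.3.** $\displaystyle 2d+\frac1\lambda\sum_{t\in T_K\setminus\{s,\bar s\}}\alpha_t\le p(K)$.

*Proof.* Let $h_v$ be the hub $(v,p_K(v))$. Let $v_1,\ldots,v_q$ be the path in $K$ from the location of $s$ to that of $\bar s$. Denote its edges by $x_1,\ldots,x_{q-1}$, and put $x_0=s$ and $x_q=\bar s$. Then $h_{v_i}$ contains $x_{i-1}$ and $x_i$.

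At each time $\tau<d$, terminals charge nodes of $K$ at unit rate, as follows.

- The terminal $s$ charges $v_i$, for the least $i$ with $x_i\notin C_\tau(s)$.
- The terminal $\bar s$ charges $v_j$, for the largest $j$ with $x_{j-1}\notin C_\tau(\bar s)$.
- Every other $t\in T_K$ with $\lambda\tau<\alpha_t$ charges a node $v$ such that $h_v$ meets $C_\tau(t)$ and is not contained in it. Such a node exists, since the hubs $h_v$ connect $t$ to its mate.

The total charge is the left side of the lemma. Whenever $v$ is charged, $h_v$ has rate 1. Thus a node that is never charged by two terminals at once receives at most $p_K(v)$.

By Lemma 3.2, the only two terminals that can charge a node at once are $s$ and $\bar s$. Suppose that this first happens at node $v_i$ and time $\tau^*$, which is the beginning of a step. Then $x_{i-1}\in C_{\tau^*}(s)$ and $x_i\in C_{\tau^*}(\bar s)$. Consequently, both terminals charge $v_i$ until time $d$, and no other terminal does.

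Let $r$ be the residual weight of $h_{v_i}$ at time $\tau^*$. The earlier charge to $v_i$ is at most $p_K(v_i)-r$. The bridge $\{x_{i-1},x_i\}$ created from $h_{v_i}$ at time $\tau^*$ has rate 2 until time $d$, so $2(d-\tau^*)\le r$. Thus $v_i$ also receives at most $p_K(v_i)$. □

Set $a_K=2d$. Every fee in $T_K$ is at most $a_K$. Lemma 3.3 gives $a_K\le p(K)$ and

$$f(T_K)\le2a_K+2\lambda\big(p(K)-a_K\big).$$

Since $2\lambda=2+\theta$, this proves Lemma 2.3.

## 4. Proof of Lemma 2.5

We may remove from $S$ the vertices of price zero. Define the **net cost** of a bundle by

$$\nu(J,Z)=w(J)-(1-\epsilon)y(Z).$$

A bundle that is not profitable satisfies

$$\nu(J,Z)\ge\epsilon\,y(Z)-y_{\max}(Z).\tag{4}$$

We process the prices from small to large, and represent bundles with small prices by new edges. The difficulty is that two such edges may count the same price. We resolve this first.

### 4.1. Combining two bundles

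Let $\Gamma=1+D\lceil\log_2(2D/\epsilon)\rceil$.

**Lemma 4.1.** *Let $(J_1,Z_1)$ and $(J_2,Z_2)$ be bundles with a common vertex. Let $x\in V(J_2)$, and suppose that all prices in $Z_2$ are at most $\eta$. In polynomial time one can find either a profitable bundle, or a bundle $(J,Z)$ with $V(J)\supseteq V(J_1)\cup\{x\}$, $Z\subseteq Z_1\cup Z_2$, and*
$$\nu(J,Z)\le\nu(J_1,Z_1)+\nu(J_2,Z_2)+\Gamma\eta .$$

*Proof.* If $Z_1\cap Z_2=\emptyset$, take the union of the bundles.

Otherwise, take a spanning tree of the vertex–hyperedge incidence graph of $J_2$, rooted at $x$. Hang from each $z\in Z_2$ a new leaf, the **token** of $z$. A token is **shared** if $z\in Z_1$. The **mass** of a tree node is the total price of the shared tokens in its subtree.

Walk down from the root. While the current mass exceeds $\eta$, move to a child of least positive mass, and delete the subtrees of all other children of positive mass. Since a token has mass at most $\eta$, the walk ends at a node with mass in $(0,\eta]$.

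The remaining hyperedges and tokens form a bundle $(J',Z')$ that contains $x$. Its shared tokens all lie in the subtree of the last node of the walk. So $J'$ meets $J_1$, and $y(Z_1\cap Z')\le\eta$.

Consider a node of mass $\mu$ at which a deletion occurs. The deleted mass is at least $\mu/2$. If the node is a hyperedge, the deleted subtrees form at most $D$ bundles. If it is a vertex, they form a single bundle together with that vertex. In both cases, the priced set of a bundle is given by its tokens.

If one of these bundles is profitable, return it. Otherwise, by (4), their net costs sum to at least $\epsilon\mu/2-D\eta$. This is at least $-D\eta$, and it is nonnegative when $\mu\ge2D\eta/\epsilon$.

The masses at successive deletions exceed $\eta$ and decrease by a factor of at least 2. Hence at most $\lceil\log_2(2D/\epsilon)\rceil$ deletions have negative net cost. The hyperedges and tokens of $(J_2,Z_2)$ are partitioned among $(J',Z')$ and the deleted bundles. It follows that

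$$\nu(J',Z')\le\nu(J_2,Z_2)+(\Gamma-1)\eta .$$

Return $(J_1\cup J',Z_1\cup Z')$. Counting the remaining shared prices once instead of twice adds at most $\eta$ to the net cost. □

### 4.2. The search

Define the integer constants

$$\Gamma'=2(D\Gamma+1),\qquad M=1+\Gamma'/\epsilon,\qquad b=\Gamma'M^{1/\epsilon}/\epsilon .$$

We perform the following search for each residue $r$ modulo $1/\epsilon$, and stop as soon as a profitable bundle is found.

Let class $i$ consist of the members of $S$ with price in $[M^i,M^{i+1})$. Discard the classes with $i\equiv r\pmod{1/\epsilon}$. The union of a maximal run of remaining classes is a **band**. List the nonempty bands as $S_1,S_2,\ldots$ by increasing price, and let $\eta_j$ be the largest price in $S_j$. Then

$$y(t)\ge\eta_j/M^{1/\epsilon}\quad(t\in S_j),\qquad y(t)\ge M^{j'-j}\eta_j\quad(t\in S_{j'},\ j'>j).\tag{5}$$

We construct hypergraphs $H=H_0\subseteq H_1\subseteq\cdots$ with nonnegative weights. We obtain $H_j$ from $H_{j-1}$ by adding **links** $\{x,x'\}$, where $x=x'$ is allowed. Every link added at stage $j$ has a **witness**. This is a bundle of $H$ that contains $x$ and $x'$, has its priced set in $S_1\cup\dots\cup S_j$, and has net cost at most the weight of the link minus $\Gamma\eta_j$.

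At stage $j$, do the following for all vertices $x,x'$ and all $Z\subseteq S_j$ with $|Z|\le b$.

1. Find a minimum weight connected subhypergraph $Q$ of $H_{j-1}$ that contains $\{x,x'\}\cup Z$. If none exists, skip this choice.
2. Convert $Q$ into a bundle of $H$, as follows. Start with the single vertex $x$. Process the hyperedges of $Q$ in an order in which each meets the vertices already reached. Add a hyperedge of $H$ directly. For a link, apply Lemma 4.1 to the current bundle and the witness of the link, so as to reach its other end. The result $(J,Z_0)$ satisfies $V(J)\supseteq V(Q)$, $Z_0\subseteq S_1\cup\dots\cup S_{j-1}$ and $\nu(J,Z_0)\le w(Q)$.
3. If $(J,Z_0\cup Z)$ is profitable, return it. Otherwise, make it the witness of a new link $\{x,x'\}$ of weight
$$w(Q)-(1-\epsilon)y(Z)+\Gamma\eta_j .$$

Since $Z_0$ and $Z$ are disjoint,

$$\nu(J,Z_0\cup Z)\le w(Q)-(1-\epsilon)y(Z).\tag{6}$$

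So the witness has the required net cost. By (4) and (6), the link has nonnegative weight.

Step 1 is a Steiner tree problem with at most $b+2$ terminals in a node-weighted incidence graph. It is solved in polynomial time by the Dreyfus–Wagner recursion [8]. There are at most $|S|$ stages, and each adds polynomially many links. Also $w(Q)\le w(H)$, since links join only vertices that are connected in $H$. Thus the numbers have polynomial length, and the search runs in polynomial time.

### 4.3. The case when no profitable bundle is found

Fix any bundle $(J,Z)$ of $H$ with $Z\ne\emptyset$. Choose $r$ such that the discarded members of $Z$ have total price at most $\epsilon y(Z)$. Let $Z'$ be the rest of $Z$, let $Z_j=Z\cap S_j$, and let $Z_{>j}=\bigcup_{j'>j}Z_{j'}$.

**Lemma 4.2.** *Let $Q$ be a connected subhypergraph of $H_{j-1}$ that contains $Z_j\cup Z_{>j}$. If $Z_{>j}\ne\emptyset$ or $|Z_j|>b$, then some connected subhypergraph $Q'$ of $H_j$ contains $Z_{>j}$ and satisfies*
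$$w(Q')\le w(Q)-(1-\epsilon)y(Z_j)+\Gamma'\eta_j\big(|Z_j|/b+|Z_{>j}|\big).$$

*Proof.* Take a spanning tree of the incidence graph of $Q$. Replace each vertex of large degree by a path of copies, so that all tree degrees are at most $D$. Represent each member of $Z_j\cup Z_{>j}$ by one of its copies, and root the tree.

Repeatedly select a deepest node whose remaining subtree contains at least $b$ members of $Z_j$, and set this subtree aside. At most $|Z_j|/b$ nodes are selected. Deleting them from the original tree leaves components with fewer than $b$ members of $Z_j$ each.

Add $Z_{>j}$ to the selected nodes, and close the set under lowest common ancestors. The resulting set $W$ is nonempty, and

$$|W|\le2\big(|Z_j|/b+|Z_{>j}|\big).$$

Deleting $W$ leaves at most $D|W|$ components. Each has one or two neighbors in $W$: at most one above it and, by the closure, at most one below it.

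Consider a tree edge between such a component $P$ and $W$. It joins a vertex to a hyperedge, or joins two copies of a vertex. Call this vertex a **portal** of $P$. The component gives a connected subhypergraph of $H_{j-1}$ that contains its portals and $Z_j\cap P$. So stage $j$ created a link on the portals of $P$, of weight at most

$$w(P)-(1-\epsilon)y(Z_j\cap P)+\Gamma\eta_j .$$

Replace every component by this link, and keep the vertices and hyperedges of $W$. The result $Q'$ is connected and contains $Z_{>j}$. The prices of $Z_j\cap W$ have not been subtracted, and they sum to at most $|W|\eta_j$. The total error is therefore at most $(D\Gamma+1)|W|\eta_j$, as required. □

By (5) and the choice of $b$ and $M$,

$$\sum_j\frac{\Gamma'\eta_j|Z_j|}{b}\le\epsilon y(Z'),\qquad\sum_j\Gamma'\eta_j|Z_{>j}|\le\frac{\Gamma'}{M-1}\,y(Z')=\epsilon y(Z').$$

Thus the error terms of Lemma 4.2 sum to at most $2\epsilon y(Z')$. Let $m$ be the last index with $Z_m\ne\emptyset$.

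If $|Z_m|>b$, apply Lemma 4.2 for $j=1,\ldots,m$, starting with $J$. The final hypergraph has nonnegative weight, so $w(J)\ge(1-3\epsilon)y(Z')$.

If $|Z_m|\le b$, apply the lemma for $j<m$ only. This gives a connected subhypergraph $Q^*$ of $H_{m-1}$ that contains $Z_m$ and satisfies

$$w(Q^*)-(1-\epsilon)y(Z_m)\le w(J)-(1-3\epsilon)y(Z').$$

Stage $m$ examined the set $Z_m$ with $x=x'\in Z_m$. The resulting witness is not profitable, and its largest price is $y_{\max}(Z_m)$. By (4), (6) and the minimality in step 1, the left side above is at least $-y_{\max}(Z_m)$.

In both cases,

$$w(J)\ge(1-3\epsilon)y(Z')-y_{\max}(Z)\ge(1-4\epsilon)y(Z)-y_{\max}(Z).$$

This proves Lemma 2.5, and with it Theorem 1.3.

## 5. Activation Uncrossable Cover (Theorem 1.4)

We use the following facts, due to Williamson, Goemans, Mihail and Vazirani.

**Lemma 5.1** ([21])**.** *Let $\mathcal F$ be an uncrossable family with $N$ cores.*

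*(i) The family $\mathcal F^I$ is uncrossable for any edge set $I$.*

*(ii) Any member of $\mathcal F$ either contains a given core or is disjoint from it. In particular, the cores are pairwise disjoint.*

*(iii) If $I$ is an inclusion-minimal edge set covering $\math F$, then $\sum_C|\delta_I(C)|\le2N$. Here $C$ ranges over the cores, and $\delta_I(C)$ is the set of edges of $I$ that cover $C$.*

Place one terminal at every node, and identify $T$ with $V$. Define items, joints and hubs as before. The family

$$\widehat{\mathcal F}=\{U\subseteq X:U\cap T\in\mathcal F\}$$

is uncrossable. A joint **cuts** $U$ if it has items both inside and outside $U$. It cuts the same sets that any spanning star on its items covers. Hence the members not cut by a family $J$ of joints form an uncrossable family. In this section we call its cores **clusters**.

The clusters can be computed in polynomial time. Let $I$ join every two terminals connected by $J$. Each cluster consists of a core of $\mathcal F^I$ together with all items connected to that core by $J$. If there are no clusters, Lemma 2.1 converts $J$ into a feasible solution.

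Let $\gamma>0$ be a rational parameter.

---

**Algorithm 3:** Grow-and-Buy

1. Start at time $\tau=0$ with $J=\emptyset$. The residual weight of each hub is its weight.
2. While there is a cluster, perform the first applicable operation.
   - If a hub outside $J$ has residual weight zero, add it to $J$.
   - If a hub $(v,c)$ meets $j\ge2$ clusters and $c\le\gamma(j-1)\tau$, choose one of its items from each of these clusters. **Buy** the joint on these items and add it to $J$.
   - Advance time until one of the preceding operations applies. Meanwhile, decrease at rate 1 the residual weight of every hub that cuts a cluster.
3. Prune the solution as in Lemma 5.2, and apply Lemma 2.1.

---

Let $N(\tau)$ be the number of clusters at time $\tau$, and put $Y=\int_0^\infty N(\tau)\,d\tau$.

After any addition to $J$, each new cluster contains an old one. So $N$ is non-increasing. Suppose that a bought joint meets $j$ clusters. A new cluster that contains one of them contains the whole joint, and hence contains all $j$ of them by Lemma 5.1(ii). So the purchase decreases $N$ by at least $j-1$. In particular, there are polynomially many operations.

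**Lemma 5.2.** *One can find in polynomial time a family of joints of weight at most $(2+\gamma)Y$ that cuts every member of $\widehat{\mathcal F}$.*

*Proof.* The value $Y$ is the sum, over all decreases of $N$, of the size of the decrease multiplied by its time. Hence the bought joints have total weight at most $\gamma Y$.

Process the additions to $J$ in reverse order. At time $\tau$ we maintain a family of hubs and bought joints that cuts all members left uncut by the current $J$. The residual weights of its hubs sum to at most $2\int_\tau^\infty N$. We start with the empty family.

When an addition is undone, put the added joint into the family. This joint was bought or has residual weight zero, so the bound is preserved.

Now consider the preceding time interval, in which there are $N$ clusters. Replace each joint of the family by a spanning star. For a hub that cuts a cluster, center the star in that cluster. Choose an inclusion-minimal set of star edges that covers the uncut members, and keep only the joints that contribute to it.

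By Lemma 5.1(ii), an edge inside a cluster covers no uncut member. So every kept hub of rate 1 contributes an edge that covers a cluster. By Lemma 5.1(iii), there are at most $2N$ such hubs. The bound is therefore preserved across the interval.

At time zero the hubs of the family have weight at most $2Y$. □

**Lemma 5.3.** $Y\le\left(1+\dfrac{1+\ln\theta}{\gamma}\right)\mathsf{opt}$.

*Proof.* We first show that an item in a cluster at time $\tau$ has all its levels at most $\theta\tau$. This is clear for terminals. An edge in a cluster belongs to some joint of $J$. The first such joint was not bought, since bought joints use only items that are already in clusters. So it is a hub whose residual weight reached zero, and its weight is at most $\tau$. Thus one threshold of the edge is at most $\tau$, and both are at most $\theta\tau$.

Let $p_v$ be the power of $v$ in an optimal solution. Let $j_v(\tau)$ be the number of clusters cut by the hub $(v,p_v)$. These hubs cut every member of $\widehat{\mathcal F}$, so $N(\tau)\le\sum_vj_v(\tau)$.

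Consider a moment $\tau>0$ at which time advances and $j_v(\tau)\ge1$. Among the items of $(v,p_v)$ that lie in clusters, let $c$ be the largest level. Then $c\le\min\{p_v,\theta\tau\}$. The hub $(v,c)$ meets at least $j_v(\tau)$ clusters and does not trigger a purchase. Hence

$$j_v(\tau)\le1+\frac1\gamma\min\{\theta,p_v/\tau\}.$$

Whenever $j_v(\tau)\ge1$, the residual weight of $(v,p_v)$ decreases at rate 1. So these moments have total length at most $p_v$. The bound above is non-increasing in $\tau$, and therefore

$$\int_0^\infty j_v(\tau)\,d\tau\le p_v+\frac1\gamma\int_0^{p_v}\min\{\theta,p_v/\tau\}\,d\tau=p_v\left(1+\frac{1+\ln\theta}{\gamma}\right).$$

Summing over $v$ proves the lemma. □

Put $L=1+\ln\theta$, and choose an integer $\gamma=\Theta(\sqrt L)$. By Lemmas 5.2 and 5.3, the ratio is at most

$$(2+\gamma)(1+L/\gamma)=L+2+\gamma+2L/\gamma=\ln\theta+O(\sqrt{1+\ln\theta}).$$

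This proves Theorem 1.4.

For Corollary 1.5 we use the augmentation scheme of [21]. In phase $i=1,\ldots,k$, consider the sets that separate a pair of requirement at least $i$ and are covered by exactly $i-1$ chosen edges. They form an uncrossable family, and the required cores can be found by maximum flow computations. The edges of an optimal solution that have not yet been chosen cover this family. Apply Theorem 1.4 to the unchosen edges in each phase, and use $p(F\cup F')\le p(F)+p(F')$.

## 6. The lower bound (Proposition 1.6)

Trevisan [20] proved that, unless P = NP, Set Cover with sets of size at most $b$ cannot be approximated within $\ln b-O(\ln\ln b)$. Take $b=\lfloor\theta/\ln\theta\rfloor$, and consider an instance with $n$ elements and optimum $q$. Note that $n\le bq$.

We use the bounded slope encoding of Set Cover from [15], with an added root. Create a node for each set and each element. Join the root to every set by an edge with both thresholds zero. Join each set to each of its elements by an edge with threshold 1 at the set and $1/\theta$ at the element. Require every element to be connected to the root. The slope is at most $\theta$.

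An optimal cover gives a solution of power at most $q+n/\theta\le(1+1/\ln\theta)q$. Conversely, in any feasible solution the sets of power 1 form a cover. So ratio $\rho$ for Activation Steiner Forest gives ratio $(1+1/\ln\theta)\rho$ for Set Cover. Unless P = NP, this forces $\rho\ge\ln\theta-O(\ln\ln\theta)$. □

Our results determine the leading term for large slope, but not the best ratio for $\theta=1$. In particular, we do not obtain ratio 2 for Min-Power Steiner Forest. We also leave open whether the bound of Theorem 1.3 holds for all uncrossable families.
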